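\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\E{{\rm E}}
\def\V{{\rm V}}
\def\T{{\rm T}}
\def\Reg{{\rm Reg}}
\def\cV{\mathcal V}
\def\cB{\mathcal B}
\def\cE{\mathcal E}
\def\cN{\mathcal N}
\def\1{{\bf 1}}
\newenvironment{hangref}{\begin{list}{}{\setlength{\itemsep}{0pt}%
\setlength{\parsep}{0pt}\setlength{\leftmargin}{+\parindent}%
\setlength{\itemindent}{-\parindent}}}{\end{list}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Distributionally Robust Mean-Variance Portfolio Selection:\\
A Critical Radius and the Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributionally robust models with a $\phi$-divergence ambiguity set are usually solved by sample average approximation (SAA). We determine how many observations this requires for the mean-variance model, whose loss is unbounded, and how many the best procedure requires. For the minimum-variance portfolio of $k$ normally distributed assets and a Kullback-Leibler ball of radius $\delta$, let $s>1$ solve $s-1-\log s=2\delta$. The sample optimal value is root-$n$ normal if and only if $\delta<(1-\log 2)/2$. Above this radius it has a stable limit. A relative regret $\varepsilon\ge1/k$ then costs the SAA about $k\varepsilon^{-(s-1)}$ observations, whereas the local minimax requirement is about $k\varepsilon^{-s/2}$. The optimal exponent is attained by capping the likelihood ratios in the sample problem, with a cap selected from the data. Our upper bounds apply to general convex losses and divergences: the SAA pays for the tail mass of the worst-case distribution, and the capped problem pays only for its square. We prove matching exponents for normal variance mixtures under both the Kullback-Leibler divergence and the $\chi^2$-distance.
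\end{abstract}

\section{Introduction}\label{sec:intro}

The mean-variance model of Markowitz (1952) is sensitive to errors in the return distribution, and distributionally robust optimization (DRO) is a common response. Hu (2026) analyzed both topics by writing the variance as a minimum of expectations. He showed that the sample optimal value of the ordinary model converges at the rate $n^{-1/2}$ when the returns have four moments. He also converted the DRO models with the Kullback-Leibler (KL) divergence and the $\chi^2$-distance into convex stochastic programs, and proposed solving them by standard sampling methods. The accuracy of this last step was not analyzed. This paper asks how many observations are needed to find the robust portfolio, and whether the sample average approximation (SAA) uses them efficiently.

Several sampling results are available for $\phi$-divergence DRO. Duchi and Namkoong (2021) treated a family of Cressie-Read divergences that excludes the KL divergence. They proved asymptotic normality under moment conditions, and minimax bounds for bounded losses with an exponent that does not depend on the radius. Li (2026) obtained upper and lower bounds for estimating a worst-case expectation in terms of the growth of $\phi$. For models without ambiguity, Bartl and Mendelson (2022) gave optimal Monte Carlo procedures when the gradients have finite variance. Fonseca (2026) derived stable limit theory for the minimum-variance portfolio under heavy tails, and Yang and Yuan (2026) showed that truncation can improve the local minimax regret of the SAA in linear programs. These results do not give the rate for the robust mean-variance model. There the loss is unbounded, and the worst-case likelihood ratio $L$ can have infinite variance even when the returns are normal.

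We show that the rate is governed by the tail of $L$. For a general convex loss and a level $T$, let $\cV(T)$ be the second moment of $\min(L,T)$ and let $\cB(T)$ be the worst-case mass of $\{L>T\}$, both weighted by the size of the loss and its gradient. With $d$ decision variables, the regret of the SAA is at most of order $d\cV(T)/n+\cB(T)$. If the sample problem is modified by restricting the likelihood ratios to $[0,T]$, the bound becomes $d\cV(T)/n+\cB(T)^2$. The modified problem is convex, and $T$ can be selected without knowing $\cV$ or $\cB$.

For the mean-variance model, both bounds have the correct exponent. Let $\tau\in(1,2)$ be the tail index of the dual integrand at the optimum. For normal variance mixtures and polynomially growing $k$, we prove that, up to factors $n^{o(1)}$,
\[
\mbox{regret of the SAA}=\min\left\{\Big(\frac kn\Big)^{\tau-1},\ \frac{k}{n^{2-2/\tau}}\right\},
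\qquad
\mbox{local minimax regret}=\Big(\frac kn\Big)^{2-2/\tau}.
\]
Thus the SAA loses a power of $n$. Under the KL divergence, $\tau$ depends on the radius. For normal returns it crosses $2$ at $\delta_c=(1-\log2)/2\approx0.153$, and no other normal variance mixture has a larger index. Under the $\chi^2$-distance, the transition occurs at eight moments of the returns.

Our proofs borrow several ideas. Bounds on likelihood ratios were used to model ambiguity by Hu and Hong (2022), and to stabilize importance sampling by Ionides (2008). The exponent $1-1/\tau$ is known from regression and mean estimation with infinite variance (Sun et al. 2020, Cherapanamjeri et al. 2022). Transitions from normal to stable limits for sums of exponentials appear in Ben Arous et al. (2005). The worst case of a normal model in a KL ball was computed by Glasserman and Xu (2014). We control curvature by the small-ball method (Koltchinskii and Mendelson 2015), and select the cap by a median-of-means comparison (Lugosi and Mendelson 2020, Lecu\'e and Lerasle 2020).

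Section \ref{sec:model} introduces the model and proves the general bounds. Section \ref{sec:div} specializes them to the two divergences and identifies the critical radius. Section \ref{sec:lower} proves the lower bounds, Section \ref{sec:num} tabulates the exponents, and Section \ref{sec:con} discusses what remains open.

\section{Distributionally Robust Mean-Variance Model}\label{sec:model}

Let $\xi\in\Re^k$ be a return vector with nominal distribution $P_0$ and a positive definite covariance matrix. Expectations and probabilities without a subscript refer to $P_0$. Given a closed convex set $X$, a weight $w\ge0$ and a radius $\delta>0$, consider
\begin{equation}\label{MV}
\mathop{\mbox{minimize}}_{x\in X}\ \ \mathop{\mbox{maximize}}_{Q:\,D_\phi(Q\|P_0)\le\delta}\ \ \V_Q[x^\T\xi]-w\E_Q[x^\T\xi],
\end{equation}
where $D_\phi(Q\|P)=\E_P[\phi({\rm d}Q/{\rm d}P)]$ and $Q$ has finite second moments. We take $\phi:[0,\infty)\to[0,\infty)$ continuous, strictly convex and twice continuously differentiable on $(0,\infty)$, with $\phi(1)=0$ and $\phi(\ell)/\ell\to\infty$. The KL divergence has $\phi(\ell)=\ell\log\ell-\ell+1$, and the $\chi^2$-distance has $\phi(\ell)=(\ell-1)^2$.

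Following Hu (2026), write the objective as the minimum over $t$ of $\E_Q[(x^\T\xi-t)^2]-wt+w^2/4$. This expression is affine in $Q$, and convex and coercive in $t$, so the two optimizations commute. Problem (\ref{MV}) is therefore the case $P=P_0$, $z=(x,t)$, $h=(x^\T\xi-t)^2$ of
\begin{equation}\label{GEN}
\mathop{\mbox{minimize}}_{z\in Z}\ \ J_P(z):=f(z)+\sup\left\{\E_Q[h(z,\xi)]:D_\phi(Q\|P)\le\delta\right\}.
\end{equation}
Here $Z\subset\Re^d$ is closed and convex, $f$ is affine, and $h\ge0$ is integrable in $\xi$ and convex and differentiable in $z$. In this section we treat the general Problem (\ref{GEN}). Let $v(P)$ be its optimal value, let $v^*=v(P_0)$, and define the regret $\Reg_P(z)=J_P(z)-v(P)$. The regret of a portfolio is $\Reg_P(x)=\inf_t\Reg_P(x,t)$.

For $T\in(1,\infty]$ and $\theta=(z,\alpha,\lambda)$ with $\alpha>0$, define the convex function
\begin{equation}\label{g}
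g_T(\theta,\xi)=f(z)+\max_{0\le\ell\le T}\left\{\ell h(z,\xi)+\lambda(1-\ell)+\alpha(\delta-\phi(\ell))\right\}.
\end{equation}
The duality theorem for $\phi$-divergences (Ben-Tal et al. 2013, Shapiro 2017) states that
\[
J_P(z)=\inf_{\alpha>0,\,\lambda\in\Re}\E_P[g_\infty(\theta,\xi)].
\]
Put $\Theta=Z\times(0,\infty)\times\Re$. Given an i.i.d.\ sample $\xi_1,\dots,\xi_n$, we study the \emph{capped problem}
\begin{equation}\label{CAP}
\mathop{\mbox{minimize}}_{z\in Z}\ \ f(z)+\max\Big\{\frac1n\sum_{i=1}^n\ell_ih(z,\xi_i):\
\frac1n\sum_{i=1}^n\ell_i=1,\ \frac1n\sum_{i=1}^n\phi(\ell_i)\le\delta,\ 0\le\ell_i\le T\Big\}.
\end{equation}
By Lagrangian duality, it amounts to minimizing $G_T(\theta)=n^{-1}\sum_ig_T(\theta,\xi_i)$ over $\Theta$. We denote any solution by $\hat z_T$. The case $T=\infty$ is the SAA, whose optimal value we denote by $v_n$.

\subsection{Finite-Sample Properties}

Suppose that $\E[g_\infty(\theta,\xi)]$ has a finite minimum over $\Theta$, attained at $\theta^*=(z^*,\alpha^*,\lambda^*)$. Dividing $f$ and $h$ by $\alpha^*$, \emph{we use units in which $\alpha^*=1$} in all assumptions and proofs. We display $\alpha^*$ in the conclusions.

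Let $L=L(\xi)$ be the maximizer in (\ref{g}) at $\theta^*$ for $T=\infty$. For finite $T$ the maximizer is $L_T=\min(L,T)$. Write $h^*=h(z^*,\xi)$, $\nabla h^*=\nabla_zh(z^*,\xi)$ and $y=h^*-\lambda^*$. The gradient of $g_T$ at $\theta^*$ and the corresponding remainder are
\[
\psi_T=\left(\nabla f+L_T\nabla h^*,\ \delta-\phi(L_T),\ 1-L_T\right),\qquad
R_T(\Delta)=g_T(\theta^*+\Delta,\xi)-g_T(\theta^*,\xi)-\psi_T^\T\Delta\ge0 .
\]
We use the Euclidean norm for $\Delta=(\Delta_z,\Delta_\alpha,\Delta_\lambda)$, in any convenient linear coordinates for $z$. The procedures do not depend on these coordinates. Let $K\ge2$ be a constant.

\begin{assumption}\label{A1}
The gradient $\psi_\infty$ is integrable, $|\lambda^*|\le K$, and $\E[R_\infty(\Delta)]\le K\|\Delta\|^2$ for $\|\Delta\|\le1/K$.
\end{assumption}

\begin{assumption}\label{A2}
There is a positive semidefinite matrix $A=A(\xi)$, equal to zero when $L>K$, such that for all $\|\Delta\|\le1/K$,
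\[
R_{2K}(\Delta)\ge K^{-1}\min\left\{\Delta^\T A\Delta,\|\Delta\|^2\right\},
\qquad \Pr\left(\Delta^\T A\Delta\ge\|\Delta\|^2\right)\ge1/K .
\]
\end{assumption}

The first assumption is smoothness of the true objective at its optimum. The second says that ordinary scenarios provide curvature in every direction. Neither requires the gradient to have a variance. Section \ref{sec:div} verifies both with $K$ independent of the dimension.

Let $m=\E[\psi_\infty]$. By Assumption \ref{A1} and optimality, $m^\T(\theta-\theta^*)\ge0$ on $\Theta$. In particular $\E[L]=1$ and $\E[\phi(L)]=\delta$, so $L$ is the worst-case likelihood ratio. For a unit vector $e\in\Re^d$ put $W_e=1+h^*+|e^\T\nabla h^*|$, and define
\[
\cV(T)=\sup_e\E\left[L_T^2W_e^2\right],\qquad \cB(T)=\sup_e\E\left[LW_e\1\{L>T\}\right].
\]
To compare with minimax lower bounds, we prove the upper bounds uniformly over the neighborhood
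\[
\cN_n=\left\{P:\ p={\rm d}P/{\rm d}P_0\ \mbox{ satisfies }\ |p-1|\le1/2,\ \ \E[(p-1)^2]\le d/n\right\}.
\]

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, and let $\beta\in(0,1)$. There are $c,C>0$, depending only on $K$ and $\beta$, with the following property. Let $2K\le T<\infty$ and let the sample come from any $P\in\cN_n$. Each statement below holds with probability at least $1-\beta$, provided that its $\varepsilon$ is at most $c$.

(i) $\Reg_P(\hat z_T)\le C\alpha^*\varepsilon$, where $\varepsilon=d\cV(T)/n+\cB(T)^2$.

(ii) $\Reg_P(\hat z_\infty)\le C\alpha^*\varepsilon$ and $|v_n-G_\infty(\theta^*)|\le C\alpha^*\varepsilon$, where $\varepsilon=d\cV(T)/n+\cB(T)$.

(iii) If $n\Pr(L>T)\le c$, the bounds in (ii) hold with the $\varepsilon$ of (i).
\end{theorem}

\noindent\textbf{Proof.} In all three cases $\varepsilon\ge d\cV(T)/n+\cB(T)^2$, and we may assume $\cB(T)\le1/2$. Then $\E[L_T]\ge1/2$, so $\cV(T)\ge1/4$ and $d/n\le4\varepsilon$.

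\emph{Step 1: the gradient.} Comparing $\ell=L_T$ with $\ell=1$ in (\ref{g}) gives
$0\le\phi(L_T)\le(L_T-1)y\le L_T(h^*+K)+K$, also for $T=\infty$. Let $\tilde\psi_T=\psi_T-(\nabla f,\delta,1)$. For a unit vector $\Delta$, with $e$ the direction of $\Delta_z$, it follows that
\begin{equation}\label{env}
|\tilde\psi_T^\T\Delta|\le C(1+L_TW_e),\qquad
|(\psi_\infty-\psi_T)^\T\Delta|\le CLW_e\1\{L>T\}.
\end{equation}
We have $\E_P[\psi_T]-m=\E[(p-1)\tilde\psi_T]+\E[\psi_T-\psi_\infty]$. The Cauchy-Schwarz inequality, (\ref{env}) and $p\le3/2$ yield
\begin{equation}\label{bias}
\|\E_P[\psi_T]-m\|+\|\E_P[\psi_\infty]-m\|\le C\sqrt\varepsilon .
\end{equation}
Each of the $d+2$ coordinates of $\bar\psi_T=n^{-1}\sum_i\psi_T(\xi_i)$ has variance at most $C\cV(T)/n$. Hence $\|\bar\psi_T-m\|\le C\sqrt\varepsilon$ with probability at least $1-\beta/3$.

\emph{Step 2: the curvature.} On $\{L\le K\}$, the functions $g_T\ge g_{2K}$ have the same value and gradient at $\theta^*$. Thus the lower bound in Assumption \ref{A2} holds for $R_T$ and $R_\infty$ as well. Let $\zeta_i$ be auxiliary independent standard normal vectors, and put $a_i=A(\xi_i)^{1/2}\zeta_i$. For a unit vector $\Delta$, Markov's inequality gives
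\[
\min\{\Delta^\T A(\xi_i)\Delta,1\}\ge\Pr\left(|a_i^\T\Delta|\ge1\mid\xi_i\right).
\]
The right side has mean at least $0.15/K$ under $P$, because $p\ge1/2$. The sets $\{a:|a^\T\Delta|\ge1\}$ have Vapnik-Chervonenkis dimension $O(d)$. Their empirical frequencies therefore have expected maximal deviation $O(\sqrt{d/n})$ from their probabilities. Average over the $\zeta_i$ and apply Markov's inequality. Since $d/n\le4c$, with probability at least $1-\beta/3$ the sample mean of $R_T(\Delta)$ is at least $0.1K^{-2}\|\Delta\|^2$ for all $\|\Delta\|\le1/K$.

\emph{Step 3: localization.} For $\theta=\theta^*+\Delta\in\Theta$, let $\cE(\theta)=m^\T\Delta+\|\Delta\|^2\ge\|\Delta\|^2$. Suppose that $F$ is convex on $\Theta$, $F(\theta^*)=0$, and
\begin{equation}\label{local}
F(\theta)\ge c_0\cE(\theta)-C_0\varepsilon\quad\mbox{when }\|\theta-\theta^*\|\le1/K .
\end{equation}
If $C_0\varepsilon\le c_0/K^2$, then
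\begin{equation}\label{global}
F(\theta)\ge c_0\min\{\cE(\theta),K^{-2}\}-C_0\varepsilon\quad\mbox{for all }\theta\in\Theta .
\end{equation}
Indeed, if $\theta$ is outside the ball, let $\theta'$ be the point where the segment from $\theta^*$ to $\theta$ leaves it. Then $F(\theta')\ge c_0/K^2-C_0\varepsilon\ge0$, and convexity gives $F(\theta)\ge F(\theta')$.

By (\ref{bias}) and Assumption \ref{A2}, the function $F_P(\theta)=\E_P[g_\infty(\theta,\xi)-g_\infty(\theta^*,\xi)]$ satisfies (\ref{local}). Consequently,
\begin{equation}\label{value}
\left|v(P)-\E_P[g_\infty(\theta^*,\xi)]\right|\le C\varepsilon .
\end{equation}
By (\ref{bias}) and Assumption \ref{A1}, we also have $F_P\le C\cE+C\varepsilon$ in the ball. Since $\Reg_P(z)\le F_P(\theta)-\inf F_P$, for small $\varepsilon$ we obtain
\begin{equation}\label{toreg}
\cE(\theta)\le C\varepsilon\quad\Longrightarrow\quad\Reg_P(z)\le C'\varepsilon .
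\end{equation}

\emph{Step 4: the sample problems.} By Steps 1 and 2, $G_T-G_T(\theta^*)$ satisfies (\ref{local}). By duality, there is $\theta=(\hat z_T,\alpha,\lambda)$ with $G_T(\theta)\le G_T(\theta^*)+\varepsilon$. Now (\ref{global}) and (\ref{toreg}) prove (i). The set of $\theta$ satisfying this inequality is compact by (\ref{global}), so $G_T$ also attains its minimum.

For the SAA, we have $G_\infty\ge G_T$ and
\begin{equation}\label{gap}
G_\infty(\theta^*)-G_T(\theta^*)\le\frac Cn\sum_{i=1}^nL(\xi_i)\left(1+h(z^*,\xi_i)\right)\1\{L(\xi_i)>T\}.
\end{equation}
With probability at least $1-\beta/3$, the right side is at most $C\cB(T)$ in case (ii) and is zero in case (iii). Then $G_\infty-G_\infty(\theta^*)$ satisfies (\ref{local}), and both bounds follow from (\ref{global}) and (\ref{toreg}).
\hfill$\Box$

\subsection{Asymptotic Properties}

For the KL divergence, $g_\infty(\theta^*,\xi)=v^*+\alpha^*(L-1)$. Theorem \ref{thm:upper} therefore reduces the limit law of $v_n$ to that of an average of likelihood ratios. For $\tau\in(1,2)$, let $S_\tau$ be the mean-zero stable variable with L\'evy measure $\tau a^{-\tau-1}{\rm d}a$ on $(0,\infty)$.

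\begin{theorem}\label{thm:limit}
Consider a fixed instance of Problem (\ref{GEN}) with the KL divergence. Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $h^*$ and $\|\nabla h^*\|$ have moments of all orders.

(i) If $\E[L^2]<\infty$, then $\sqrt n(v_n-v^*)\Rightarrow N\left(0,(\alpha^*)^2\V[L]\right)$.

(ii) Suppose that $\Pr(L>T)$ varies regularly with index $-\tau$, where $\tau\in(1,2)$, and let $n\Pr(L>a_n)\to1$. Then $(n/a_n)(v_n-v^*)\Rightarrow\alpha^*S_\tau$. No estimator of $v(P)$ has error $o(a_n/n)$ in probability uniformly over $P\in\cN_n$.
\end{theorem}

\noindent\textbf{Proof.} Put $\tau=2$ in case (i). For $1<\tau'<\tau$, H\"older's inequality gives $\sup_e\E[L^{\tau'}W_e^2]<\infty$. Hence $\cV(T)=O(T^{2-\tau'})$, $\cB(T)=O(T^{1-\tau'})$ and $\Pr(L>T)=O(T^{-\tau'})$. Apply Theorem \ref{thm:upper}(iii) with $T$ a large multiple of $n^{1/\tau'}$ to get
\begin{equation}\label{expansion}
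v_n-v^*=\frac{\alpha^*}{n}\sum_{i=1}^n\left(L(\xi_i)-1\right)+O_p\left(n^{2/\tau'-2}\right).
\end{equation}
For $\tau'$ near $\tau$ the remainder is negligible. The two limits follow from the classical limit theorems for i.i.d.\ sums.

For the last claim, let $H=\{L>a_n\}$ and $p=1+(\1_H-\Pr(H))/2$. The corresponding $P$ lies in $\cN_n$ for large $n$. By (\ref{value}),
\[
v(P)-v^*=\tfrac12\E[(L-1)\1_H]+O(n^{2/\tau'-2})\ge a_n/(3n)
\]
for large $n$. The likelihood ratio of the whole sample has second moment at most $(1+\Pr(H)/4)^n=O(1)$. An estimator that is within $o_p(a_n/n)$ of $v^*$ under $P_0$ thus has the same property under $P$, where it misses $v(P)$.
\hfill$\Box$

\subsection{Selecting the Cap}

The best cap depends on the unknown tail of $L$. The following procedure uses no information about that tail or about $K$. On the first half of the sample, compute a minimizer $\theta_j$ of $G_{2^j}$ for $j=1,\dots,\lceil\log_2n\rceil$, omitting any $j$ for which none exists. Divide the second half into $N=4\lceil\log\log n\rceil+1$ equal blocks, discarding the remainder. Let $G^{(b)}$ be the average of $g_\infty$ over block $b$. Return the $z$-component $\tilde z$ of a candidate $\theta_j$ that minimizes
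\[
\max_{j'}\ \mathop{\rm median}_{1\le b\le N}\left\{G^{(b)}(\theta_j)-G^{(b)}(\theta_{j'})\right\}.
\]

\begin{theorem}\label{thm:adapt}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and $n\ge16$. Put
\[
\varepsilon=\inf_{2K\le T\le n}\left\{\frac{d+\log\log n}{n}\cV(T)+\cB(T)^2\right\}.
\]
There are $c,C>0$, depending only on $K$ and $\beta$, such that if $\varepsilon\le c$, then for every $P\in\cN_n$ we have $\Reg_P(\tilde z)\le C\alpha^*\varepsilon$ with probability at least $1-\beta$.
\end{theorem}

\noindent\textbf{Proof.} Since $\cV(2T)\le4\cV(T)$ and $\cB$ is nonincreasing, some $T=2^{j_0}\ge2K$ attains the infimum within a factor of five. By the proof of Theorem \ref{thm:upper}, with probability at least $1-\beta/2$ the candidate $\theta_{j_0}$ exists and $\cE(\theta_{j_0})\le C\varepsilon$. Condition on such a first half.

Fix $\theta=\theta^*+\Delta\in\Theta$ with $\|\Delta\|\le1/K$. By (\ref{env}) and (\ref{bias}), the block average of $\psi_\infty^\T\Delta$ differs from $m^\T\Delta$ by at most $C\sqrt\varepsilon\|\Delta\|$ in mean absolute value. The block average of $R_\infty(\Delta)$ has mean at most $2K\|\Delta\|^2$. It is at least $\|\Delta\|^2/(4K^2)$ except with probability $O(KN/n)$, by Assumption \ref{A2} and Chebyshev's inequality, and $N/n=O(\varepsilon)$. Hence
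\begin{equation}\label{block}
c\cE(\theta)-C\varepsilon\le G^{(b)}(\theta)-G^{(b)}(\theta^*)\le C\cE(\theta)+C\varepsilon
\end{equation}
fails with probability at most $p_1=\beta/400$, for suitable constants. It fails on $N/4$ or more blocks with probability at most $2^Np_1^{N/4}\le\beta/(8\log n)$.

Apply this to each of the at most $2\log n$ candidates. For a candidate outside the ball, apply it to the point $\theta'$ of Step 3 above. With conditional probability at least $1-\beta/2$, for every $j$ more than half of the blocks satisfy
\[
G^{(b)}(\theta_j)-G^{(b)}(\theta_{j_0})\ge c\min\{\cE(\theta_j),K^{-2}\}-C\varepsilon .
\]
The criterion of $\theta_{j_0}$ is then at most $C\varepsilon$, and that of $\theta_j$ is at least the right side above. The selected candidate thus has $\cE\le C\varepsilon$, and (\ref{toreg}) applies.
\hfill$\Box$

\section{Kullback-Leibler Divergence and $\chi^2$-Distance}\label{sec:div}

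We return to Problem (\ref{MV}), for which $d=k+1$. Write $\hat x_T$ for the portfolio in $\hat z_T$. In units with $\alpha^*=1$, put $r=x^{*\T}\xi-t^*$, so that $y=r^2-\lambda^*$. A direction $\Delta$ changes $r$ by $u=\Delta_x^\T\xi-\Delta_t$. We choose coordinates in which $\|\Delta\|^2=\E[u^2]+\Delta_\alpha^2+\Delta_\lambda^2$. Let $\mathcal U$ be the set of affine functions $\bar u$ of $\xi$ with $\E[\bar u^2]=1$.

\subsection{Moment Conditions}

\begin{proposition}\label{pro:mom}
Let $\tau\in(1,2]$. Suppose that $|\lambda^*|\le K_0$, $\E[r^2]\le K_0$ and, for every $\Delta$,
\begin{equation}\label{sb}
\Pr\left(K_0^{-1}\le L\le K_0,\ \ u^2+(\Delta_\lambda+\Delta_\alpha y)^2\ge\|\Delta\|^2/K_0\right)\ge1/K_0 .
\end{equation}
Suppose also that every $\bar u\in\mathcal U$ satisfies
\[
\E[\exp(\bar u^2/K_0)]\le2\ \mbox{ and }\ \E[L^\tau(1+\bar u^4)]\le K_0\quad\mbox{(KL)},
\qquad\mbox{or}\qquad \E[|\bar u|^{4\tau}]\le K_0\quad(\chi^2).
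\]
Then Assumptions \ref{A1} and \ref{A2} hold with $K$ depending only on $K_0$ and $\tau$. With $M=T$ for KL and $M=T^2$ for $\chi^2$,
\begin{equation}\label{VB}
\cV(T)\le CM^{2-\tau},\qquad\cB(T)\le CM^{1-\tau},\qquad\Pr(L>T)\le CM^{-\tau}.
\end{equation}
If $n\ge Ck$, $P\in\cN_n$ and $T$ corresponds to $M=(n/k)^{1/\tau}$, then with probability at least $1-\beta$,
\begin{equation}\label{rates}
\Reg_P(\hat x_T)\le C\alpha^*\Big(\frac kn\Big)^{2-2/\tau},\qquad
\Reg_P(\hat x_\infty)\le C\alpha^*\min\left\{\Big(\frac kn\Big)^{\tau-1},\frac{k}{n^{2-2/\tau}}\right\}.
\end{equation}
Here $C$ depends only on $K_0$, $\tau$ and $\beta$.
\end{proposition}

\noindent\textbf{Proof.} Let $\|\Delta\|\le1/2$, $\alpha=1+\Delta_\alpha$ and $\omega=2ru+u^2-\Delta_\lambda-\Delta_\alpha y$. When $L\le T$, substitution in (\ref{g}) gives
\begin{equation}\label{rem}
R_T(\Delta)=Lu^2+\max_{0\le\ell\le T}\left\{(\ell-L)\omega-\alpha\left[\phi(\ell)-\phi(L)-y(\ell-L)\right]\right\}.
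\end{equation}
On $H=\{K_0^{-1}\le L\le K_0\}$ we have $y=\phi'(L)$, so $y$ and $r$ are bounded. Restricting to $|\ell-L|\le1/(2K_0)$ gives $R_{2K_0}(\Delta)\ge u^2/K_0+c\min\{\omega^2,1\}$. If $|u|\ge\|\Delta\|$, this is at least $\|\Delta\|^2/K_0$. Otherwise $\omega$ is bounded and $(\Delta_\lambda+\Delta_\alpha y)^2\le2\omega^2+Cu^2$. Assumption \ref{A2} follows with
\[
\Delta^\T A\Delta=K_0\left[u^2+(\Delta_\lambda+\Delta_\alpha y)^2\right]\1_H .
\]

Next, $|\omega|\le C\|\Delta\|(1+r^2+\bar u^2)$ for some $\bar u\in\mathcal U$, and $r$ is a bounded multiple of an element of $\mathcal U$. For $\chi^2$ we have $L=(1+y/2)^+$, and (\ref{rem}) gives $R_\infty\le Lu^2+\omega^2/2$. For KL we have $L=\exp(y)$ and
\[
R_\infty=Lu^2+\alpha L\left[\exp(\omega/\alpha)-1-\omega/\alpha\right]\le Lu^2+L\omega^2\exp(2|\omega|).
\]
In both cases H\"older's inequality gives $\E[R_\infty]\le C\|\Delta\|^2$ for small $\|\Delta\|$. The same moments make $\psi_\infty$ integrable. This proves Assumption \ref{A1}.

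We have $W_e\le1+2r^2+\bar u^2$ with $\bar u\in\mathcal U$. For KL, (\ref{VB}) follows from $\E[L^\tau W_e^2]\le C$ and
\[
L_T^2\le T^{2-\tau}L^\tau,\qquad L\1\{L>T\}\le T^{1-\tau}L^\tau .
\]
For $\chi^2$, it follows from $L\le CW_e$, $\E[W_e^{2\tau}]\le C$ and
\[
L_T^2\le T^{4-2\tau}L^{2\tau-2},\qquad L\1\{L>T\}\le T^{2-2\tau}L^{2\tau-1}.
\]
Finally, apply parts (i), (ii) and (iii) of Theorem \ref{thm:upper} with $M=(n/k)^{1/\tau}$, $M=n/k$ and $M=Cn^{1/\tau}$, respectively.
\hfill$\Box$

\medskip
By Theorem \ref{thm:adapt}, the first rate in (\ref{rates}) is attained without knowledge of $\tau$, with $k+\log\log n$ in place of $k$.

\subsection{Normal Variance Mixtures and the Critical Radius}\label{sec:mix}

From now on, let $X=\{x:\1^\T x=1\}$, $w=0$ and $k\ge2$. Let $\xi-\mu$ be the product of a $N(0,\Sigma)$ vector and an independent volatility $\sigma>0$. The law of $\sigma$ and the radius $\delta$ are fixed, whereas $k$, $\mu$ and $\Sigma\succ0$ may vary with $n$. Normal and multivariate $t$ returns are examples.

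Let $x^*$ minimize $x^\T\Sigma x$ on $X$. Since $(x-x^*)^\T\Sigma x^*=0$ on $X$, we may write
\begin{equation}\label{canon}
x^\T(\xi-\mu)=(x^{*\T}\Sigma x^*)^{1/2}\,\sigma\left(\gamma+b^\T\zeta\right).
\end{equation}
Here $(\gamma,\zeta)$ is standard normal in $\Re\times\Re^{k-1}$, and $x\mapsto b$ is an affine bijection from $X$ to $\Re^{k-1}$. The worst-case variance depends only on the law of (\ref{canon}) and is homogeneous of degree two. Therefore $x^*$ solves Problem (\ref{MV}), and
\begin{equation}\label{regb}
\Reg_{P_0}(x)=v^*\|b\|^2 .
\end{equation}
We define the \emph{index} $\tau>1$ of the model as follows.

\begin{assumption}\label{A3}
For the KL divergence, $\bar\sigma={\rm ess\,sup}\,\sigma$ is finite, and with $\Lambda(\vartheta)=\log\E[\exp(\vartheta\sigma^2\gamma^2)]$ the equation $\vartheta\Lambda'(\vartheta)-\Lambda(\vartheta)=\delta$ has a root $\vartheta\in(0,1/(2\bar\sigma^2))$. We set $\tau=1/(2\vartheta\bar\sigma^2)$.

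For the $\chi^2$-distance, $\Pr(\sigma>a)=a^{-\nu+o(1)}$ as $a\to\infty$, with $\nu>4$. We set $\tau=\nu/4$.
\end{assumption}

Boundedness of $\sigma$ is necessary for the KL model to have a finite value. Let $s=s(\delta)>1$ solve
\[
s-1-\log s=2\delta .
\]
Then $s=2$ exactly at $\delta_c=(1-\log2)/2$.

\begin{proposition}\label{pro:mix}
(i) Under Assumption \ref{A3}, the conditions of Proposition \ref{pro:mom} hold for every exponent $\tau'\in(1,2]$ with $\tau'<\tau$. The constant $K_0$ and the ratio $\alpha^*/v^*$ do not depend on $k$, $\mu$ or $\Sigma$.

(ii) For the KL divergence, Assumption \ref{A3} implies $\tau\le s/(s-1)$. Normal returns satisfy the assumption for every $\delta$, with $\tau=s/(s-1)$.

(iii) For the KL divergence, normal returns and fixed $k$,
\begin{align*}
\sqrt n\,\Big(\frac{v_n}{v^*}-1\Big)&\Rightarrow N\left(0,\frac{4}{(s-1)^2}\Big[\frac1{\sqrt{s(2-s)}}-1\Big]\right)&&\mbox{if }\delta<\delta_c,\\
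\sqrt n\,\Big(\frac{\pi}{\log n}\Big)^{1/4}\Big(\frac{v_n}{v^*}-1\Big)&\Rightarrow N(0,4)&&\mbox{if }\delta=\delta_c,\\
n^{1/s}(\pi\log n)^{(s-1)/(2s)}\Big(\frac{v_n}{v^*}-1\Big)&\Rightarrow\frac{2}{(s-1)\sqrt s}\,S_{s/(s-1)}&&\mbox{if }\delta>\delta_c .
\end{align*}
\end{proposition}

\noindent\textbf{Proof.} (i) For KL, take $L=\exp(\vartheta\sigma^2\gamma^2-\Lambda(\vartheta))$. For $\chi^2$, take $L=(\sigma^2\gamma^2-a)^+/\E[(\sigma^2\gamma^2-a)^+]$ with $a$ chosen so that $\E[L^2]=1+\delta$. Such an $a$ exists because $\E[L^2]$ is continuous in $a$, tends to one as $a\to-\infty$, and is at least $1/\Pr(\sigma^2\gamma^2>a)$. In both cases $\E[L]=1$ and $\E[\phi(L)]=\delta$, and $L$ is the maximizer in (\ref{g}) at $x^*$, $t^*=\mu^\T x^*$ and a suitable $(\alpha^*,\lambda^*)$.

Replace $t$ by $t-\mu^\T x$. By symmetry, the gradient in the coordinates $(b,t,\alpha,\lambda)$ has mean zero at this point, so the point is optimal. After normalizing $\alpha^*=1$ and absorbing a fixed constant into $\sigma$, we have $r=\sigma\gamma$. The law of $(r,L)$ and the value of $v^*$ are now independent of $k$, $\mu$ and $\Sigma$.

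Any affine function of $\xi$ has the form $u=\sigma(b_0\gamma+b^\T\zeta)-t$. The law of $(r,u)$ depends only on $(b_0,\|b\|,t)$, so the conditions of Proposition \ref{pro:mom} reduce to the case $k=2$. The moment conditions follow from H\"older's inequality, since every moment of $L$ of order less than $\tau$ is finite for KL, and every moment of $\sigma$ of order less than $4\tau$ is finite for $\chi^2$. For each $\Delta\ne0$ we have $u^2+(\Delta_\lambda+\Delta_\alpha y)^2>0$ almost surely. Since $\Pr(L>0)>0$, Fatou's lemma and compactness of the unit sphere give (\ref{sb}).

(ii) The index is invariant under rescaling, so take $\bar\sigma=1$. Under the exponential tilt with parameter $a<1/2$, and given $\sigma$, the variable $\sigma\gamma$ is normal with variance $\varsigma=\sigma^2/(1-2a\sigma^2)\le\bar\varsigma:=1/(1-2a)$. With $\E_a$ denoting the tilted expectation,
\[
\Lambda''(a)=3\E_a[\varsigma^2]-(\E_a[\varsigma])^2\le3\bar\varsigma\,\E_a[\varsigma]-(\E_a[\varsigma])^2\le2\bar\varsigma^2 .
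\]
Hence $\delta=\int_0^\vartheta a\Lambda''(a)\,{\rm d}a\le(s'-1-\log s')/2$, where $s'=1/(1-2\vartheta)$. Thus $s'\ge s$ and $\tau=s'/(s'-1)\le s/(s-1)$. For constant $\sigma$ all these inequalities are equalities, and the root is $\vartheta=(1-1/s)/2$.

(iii) Here $L=s^{-1/2}\exp(\gamma^2/(2\tau))$ and $\alpha^*/v^*=2/(s-1)$. If $s<2$, then $\E[L^2]=(s(2-s))^{-1/2}$ and Theorem \ref{thm:limit}(i) applies. If $s>2$, then $\Pr(L>T)\sim(\sqrt s\,T)^{-\tau}(\pi\tau\log T)^{-1/2}$. Theorem \ref{thm:limit}(ii) applies with $a_n=s^{-1/2}(n/\sqrt{\pi\log n})^{1/\tau}$.

If $s=2$, the proof of (\ref{expansion}) is still valid for every $\tau'<2$. Moreover, $\E[L^2\1\{L\le T\}]\sim(2\log T/\pi)^{1/2}$. So $L$ is in the domain of attraction of the normal law, with norming sequence $\sqrt n(\log n/\pi)^{1/4}$.
\hfill$\Box$

\medskip
The bounds (\ref{rates}) require only a sample size linear in $k$. They could not be obtained from uniform convergence of the sample objective. To see this, take normal returns, the KL divergence and $b=\zeta_1/\|\zeta_1\|$. The true worst-case variance is $2v^*$. In the sample, the first scenario has squared deviation of order $kv^*$, and moving mass $\delta/\log n$ onto it is feasible by convexity of the divergence. Thus uniform convergence on $\{\|b\|\le1\}$ fails whenever $k/\log n\to\infty$.

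\section{Lower Bounds}\label{sec:lower}

We now show that neither exponent in (\ref{rates}) can be improved in the model of Section \ref{sec:mix}. We use the coordinates $(b,t,\alpha,\lambda)$ and the normalization from the proof of Proposition \ref{pro:mix}(i). Then $h=(r+\sigma b^\T\zeta-t)^2$ and $m=0$. The $b$-component of $\psi_\infty$ is $Y\zeta$, where $Y=2Lr\sigma$ is independent of $\zeta$. Define
\[
U=L,\quad H=\{\sigma\ge\bar\sigma/2,\ |\gamma|\ge1\}\quad\mbox{(KL)};\qquad
U=(1+\sigma)^4,\quad H=\{|\gamma|\ge1\}\quad(\chi^2).
\]
The following facts come directly from Assumption \ref{A3}, the normal tail, and the formulas $L=\exp(r^2-\lambda^*)$ and $L=(1+(r^2-\lambda^*)/2)^+$.

\begin{itemize}
\item[(F1)] Both $\Pr(U>M)$ and $\Pr(H\cap\{U>M\})$ equal $M^{-\tau+o(1)}$ as $M\to\infty$.
\item[(F2)] $|Y|\ge cU$ on $H\cap\{U\ge C\}$.
\item[(F3)] Suppose that $|\gamma|\le\log n$. Then $|Y|\le CU\log^3n$. As a function of $\rho=b^\T\zeta$, the integrand $g_\infty((b,0,1,\lambda^*),\xi)$ has derivative $Y$ at zero. This derivative is Lipschitz with constant $CU\log^2n$ on $|\rho|\le1/\log n$.
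\end{itemize}

\subsection{Sample Average Approximation}

\begin{theorem}\label{thm:saa}
Suppose that Assumption \ref{A3} holds with $\tau<2$, and that $k=n^{\kappa+o(1)}$ with $\kappa\in(0,1)$. For a sample from $P_0$,
\[
\frac{\Reg_{P_0}(\hat x_\infty)}{v^*}=n^{o_p(1)}\min\left\{\Big(\frac kn\Big)^{\tau-1},\ \frac{k}{n^{2-2/\tau}}\right\}.
\]
\end{theorem}

\noindent\textbf{Proof.} Write $A_n\lesssim B_n$ if, for every $\eta>0$, we have $A_n\le n^\eta B_n$ with probability tending to one. Put $M=\min\{n/k,n^{1/\tau}\}$ and $\varepsilon=(k/n)M^{2-\tau}$. Then $\varepsilon$ is the minimum in the statement. Checking the two values of $M$ shows that, for some $c_1>0$ and large $n$,
\begin{equation}\label{slack}
n^{2/\tau-2}\le k^{1-\tau}\varepsilon\le n^{-c_1}\varepsilon,\qquad
M^{2-2\tau}=\max\{1/k,(k/n)^{\tau-1}\}\,\varepsilon\le n^{-c_1}\varepsilon .
\end{equation}
Let $\hat\theta$ minimize $G_\infty$, with $b$-component $\hat b$ corresponding to $\hat x_\infty$. The proof of Theorem \ref{thm:upper}, with (\ref{VB}) and $\tau'\uparrow\tau$, gives $\|\hat\theta-\theta^*\|^2\lesssim\varepsilon$. By (\ref{regb}), it remains to show $\|\hat b\|^2\gtrsim\varepsilon$. We bound the in-sample gain $\Gamma=G_\infty(\theta^*)-G_\infty(\hat\theta)$ from both sides.

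\emph{Step 1: hedging the influential scenarios gives $\Gamma\gtrsim\varepsilon$.} Fix a small $\eta>0$, and define
\[
I=\left\{i:\ H\mbox{ holds for scenario }i,\ Mn^{-2\eta}<U_i\le Mn^{-\eta}\right\},\qquad
D=\frac{k}{n^2}\sum_{i\in I}Y_i^2 .
\]
By (F1), the binomial variable $|I|$ has mean $n^{1+o(1)}(Mn^{-2\eta})^{-\tau}\to\infty$. With probability tending to one, all $|\gamma_i|\le\log n$. Facts (F1)--(F3) then give
\begin{equation}\label{D}
n^{-2\eta}\varepsilon\lesssim D\lesssim(k/n)\E[U^2\1\{U\le M\}]\lesssim\varepsilon .
\end{equation}

Put $\bar\zeta=n^{-1}\sum_{i\in I}Y_i\zeta_i$, and consider the portfolio $b=-n^{-\eta}\bar\zeta$. Given all $(\sigma_i,\gamma_i)$, the vector $\bar\zeta$ has independent $N(0,D/k)$ coordinates. Hence $\|\bar\zeta\|^2=D(1+o_p(1))$. Given $\zeta_j$ as well, $\bar\zeta^\T\zeta_j$ is normal with mean $\1\{j\in I\}Y_j\|\zeta_j\|^2/n$ and variance at most $D\|\zeta_j\|^2/k$. Since $\max_j\|\zeta_j\|^2\le2k$ with probability tending to one, $\rho_j=b^\T\zeta_j$ satisfies, uniformly in $j$,
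\[
|\rho_j|\lesssim n^{-\eta}\left(\sqrt D+\1\{j\in I\}\,k|Y_j|/n\right)\lesssim n^{-\eta}.
\]
Thus (F3) applies to every scenario, and
\[
\Gamma\ge n^{-\eta}\|\bar\zeta\|^2-\frac1n\sum_{j\notin I}Y_j\rho_j-\frac{C\log^2n}{n}\sum_{j=1}^nU_j\rho_j^2 .
\]
The last term is $\lesssim n^{-2\eta}D\,(n^{-1}\sum_jU_j+kM/n)\lesssim n^{-2\eta}D$.

Given all $(\sigma_i,\gamma_i)$ and $(\zeta_i)_{i\in I}$, the middle term is centered normal with standard deviation at most $\|b\|(\sum_jY_j^2)^{1/2}/n$. We have $(\sum_jY_j^2)^{1/2}\le(\sum_j|Y_j|^{\tau'})^{1/\tau'}$ for $\tau'<\tau$, so $(\sum_jY_j^2)^{1/2}\lesssim n^{1/\tau}$. The middle term is therefore $\lesssim n^{-\eta}\sqrt D\,n^{1/\tau-1}$ in absolute value. By (\ref{slack}) and (\ref{D}), this is $o_p(n^{-\eta}D)$ if $\eta<c_1/2$. Hence $\Gamma\gtrsim n^{-3\eta}\varepsilon$. As $\eta$ is arbitrarily small, $\Gamma\gtrsim\varepsilon$.

\emph{Step 2: such a gain requires a large change of portfolio.} Let $T$ be the cap that corresponds to $Mn^\eta$ in (\ref{VB}). Since $G_\infty\ge G_T$ and $G_T$ is convex,
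\[
\Gamma\le\left[G_\infty(\theta^*)-G_T(\theta^*)\right]-\bar\psi_T^\T(\hat\theta-\theta^*).
\]
We bound the bracket by (\ref{gap}) and (\ref{VB}). If $M=n^{1/\tau}$, it is zero with probability tending to one. If $M=n/k$, it is $\lesssim(Mn^\eta)^{1-\tau}=n^{-\eta(\tau-1)}\varepsilon$.

The $b$-component of $\bar\psi_T$ has mean zero, and its squared norm is $\lesssim k\cV(T)/n\lesssim n^\eta\varepsilon$. The squares of the other three coordinates are
\[
\lesssim\cV(T)/n+\cB(T)^2\lesssim n^\eta\varepsilon/k+M^{2-2\tau}.
\]
Use (\ref{slack}) and $\|\hat\theta-\theta^*\|^2\lesssim\varepsilon$. For small $\eta$, there is then $c_2>0$ such that
\[
\varepsilon\lesssim\Gamma\lesssim n^{-c_2}\varepsilon+\|\hat b\|\sqrt{n^\eta\varepsilon}.
\]
So $\|\hat b\|^2\gtrsim n^{-\eta}\varepsilon$ for every small $\eta$, as required.
\hfill$\Box$

\medskip
The proof identifies the source of the loss. With many assets, the SAA can afford to hedge scenarios of worst-case probability near $1/k$ one at a time, and these hedges are useless out of sample. The cap keeps each scenario too small to be worth hedging.

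\subsection{Arbitrary Procedures}

Under $P_0$ itself, the robust portfolio equals the ordinary minimum-variance portfolio. The next theorem shows that this symmetry cannot be exploited reliably. Changes of $P_0$ that the sample cannot identify move the robust portfolio as far as the error of the capped problem.

\begin{theorem}\label{thm:minimax}
Suppose that Assumption \ref{A3} holds. Let $\eta>0$, and put $\varepsilon=(k/n)^{2-2/\tau+\eta}$ if $\tau<2$ and $\varepsilon=k/n$ if $\tau\ge2$. There are $c,C>0$, independent of $k$, $n$, $\mu$ and $\Sigma$, such that for $n\ge Ck$ every portfolio $\hat x\in X$ computed from $n$ observations satisfies
\[
\sup_{P\in\cN_n}P^n\left(\Reg_P(\hat x)\ge c\,v^*\varepsilon\right)\ge1/3 .
\]
The procedure may be randomized and may depend on $P_0$.
\end{theorem}

\noindent\textbf{Proof.} Let $q=q(\sigma,\gamma)$ satisfy $|q|\le1/2$ and $\E[q^2]\le c_0k/n$, where $c_0\le1$ is fixed below. Suppose that $D:=\sqrt{2/\pi}\,\E[qY]>0$. Since $Y$ is integrable, $D$ is as small as we wish when $n/k$ is large. For a unit vector $e\in\Re^{k-1}$, multiply the law of $(\sigma,\gamma,\zeta)$ by the density $1+q\,{\rm sgn}(e^\T\zeta)$, and let $P_e$ be the resulting law of $\xi$. Its density with respect to $P_0$ is a conditional expectation of this one, so $P_e\in\cN_n$.

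The law of $(\sigma,\gamma)$ is unchanged. Hence $\E_{P_e}[\psi_\infty]$ has $b$-component $De$, and its other components vanish. Let $F_e(\theta)=\E_{P_e}[g_\infty(\theta,\xi)-g_\infty(\theta^*,\xi)]$. By Assumptions \ref{A1} and \ref{A2},
\[
De^\T b+c\|\Delta\|^2\le F_e(\theta^*+\Delta)\le De^\T b+C\|\Delta\|^2\qquad\mbox{for }\|\Delta\|\le1/K .
\]
Taking $b$ to be a small multiple of $-De$ shows that $\inf F_e\le-2c_1D^2$ for some $c_1>0$.

Suppose that a portfolio $b$ has regret less than $c_1D^2$ under $P_e$. Then $F_e(\theta)<-c_1D^2$ for some $\theta$ with component $b$. For small $D$, the function $F_e$ is positive on the sphere $\|\Delta\|=1/K$, so by convexity $\theta$ is inside it. Therefore
\[
-De^\T b>c_1D^2+c\|b\|^2\ge c_2D\|b\|,
\]
where $c_2>0$ does not depend on $q$. In particular, $-e^\T b>c_2\|b\|$.

Now draw $e$ uniformly from the sphere, and let $\mathcal S$ be the event $\{-e^\T\hat b>c_2\|\hat b\|\}$. If the sample comes from $P_0$ independently of $e$, the spherical cap bound shows that $\mathcal S$ has probability at most $\min\{1/2,\exp(-c_2^2(k-1)/2)\}$. Suppose that $\mathcal S$ has probability at least $2/3$ when the sample comes from $P_e$. By the data processing inequality, the KL divergence between these two joint laws of $e$ and the sample is at least
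\[
\max\left\{1/18,\ c_2^2(k-1)/3-\log2\right\}\ge c_3k .
\]
On the other hand, this divergence is at most $n\E[q^2]\le c_0k$. Choosing $c_0<c_3$ gives a contradiction. So for some $e$, the regret is at least $c_1D^2$ with probability at least $1/3$.

It remains to choose $q$. The choice $q=\sqrt{c_0k/n}\,{\rm sgn}(Y)$ gives $D^2\ge ck/n$. For $\tau<2$, take
\[
q=\tfrac12\,{\rm sgn}(Y)\,\1_H\,\1\{U>M\},\qquad M=(n/k)^{1/\tau+\eta/4}.
\]
By (F1), $\E[q^2]\le c_0k/n$ for large $n/k$. By (F1) and (F2), $D\ge M^{1-\tau+o(1)}$, so $D^2\ge(k/n)^{2-2/\tau+\eta}$ for large $n/k$.
\hfill$\Box$

\medskip
Propositions \ref{pro:mom} and \ref{pro:mix} and Theorem \ref{thm:minimax} determine the minimax regret over $\cN_n$, relative to $v^*$. For $\tau>2$ it is of order $k/n$, and the SAA attains it. For $\tau\le2$ it is $(k/n)^{2-2/\tau+o(1)}$, and the capped problem attains it. When $\tau<2$ and $k=n^{\kappa+o(1)}$ with $\kappa\in(0,1)$, Theorem \ref{thm:saa} shows that the SAA is worse by a power of $n$, because
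\[
\max\left\{(\tau-1)(1-\kappa),\ 2-2/\tau-\kappa\right\}<(2-2/\tau)(1-\kappa).
\]
By Proposition \ref{pro:mix}(ii), this happens for every KL model in Assumption \ref{A3} once $\delta>\delta_c$.

\section{Numerical Illustrations}\label{sec:num}

Table \ref{tab} evaluates the exponents for normal returns and the KL divergence. The entries are computed from the formulas above, without simulation. For fixed $k$, the error of $v_n$ is $n^{-a_0}$ up to logarithms. A relative regret $\varepsilon$ requires about $k\varepsilon^{-a_1}$ observations with the capped problem. With the SAA it requires about $k\varepsilon^{-a_2}$ observations, when $k$ is a power of $1/\varepsilon$ that is at least $1/\varepsilon$. The last two statements ignore factors $\varepsilon^{o(1)}$.

\begin{table}[htbp]
\centering\small
\caption{Exponents for Normal Returns and the KL Divergence}\label{tab}
\medskip
\begin{tabular}{lccccc}
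\hline
Radius $\delta$ & 0.10 & 0.25 & 0.50 & 1 & 2\\
\hline
$s(\delta)$ & 1.77 & 2.36 & 3.15 & 4.51 & 6.94\\
Optimal value, $a_0=\min\{1/2,1/s\}$ & 0.50 & 0.42 & 0.32 & 0.22 & 0.14\\
Capped problem and minimax, $a_1=\max\{1,s/2\}$ & 1 & 1.18 & 1.57 & 2.25 & 3.47\\
SAA, $a_2=\max\{1,s-1\}$ & 1 & 1.36 & 2.15 & 3.51 & 5.94\\
\hline
\end{tabular}
\end{table}

For large radii $s\sim2\delta$. Each additional unit of radius then costs the best procedure about one power of $1/\varepsilon$, and costs the SAA about two. For the $\chi^2$-distance the exponents do not depend on the radius. With multivariate $t$ returns on five degrees of freedom, $\tau=5/4$, and the two sample sizes are about $k\varepsilon^{-5/2}$ and $k\varepsilon^{-4}$. These returns have a finite fourth moment, so the ordinary mean-variance model still has its classical rate.

\section{Conclusion}\label{sec:con}

The cost of solving a $\phi$-divergence DRO model from a sample is determined by the tail of its worst-case likelihood ratio. In the mean-variance model, a KL ball of radius above $\delta_c$ makes this tail heavy even for normal returns. The optimal value then has a stable limit, the optimal rate depends on the radius, and the SAA misses that rate when the number of assets grows polynomially. Capping the likelihood ratios restores the optimal exponent and preserves convexity.

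Our upper bounds allow general convex losses and constraints. The matching regret lower bounds concern the budget-constrained minimum-variance model under normal variance mixtures, and they leave subpolynomial factors undetermined. They also concern i.i.d.\ observations, so they do not restrict importance sampling from a fully known nominal model. The boundary case $\tau=1$, and models in which a robust mean constraint is itself sampled, remain open.

\section*{References}

\begin{hangref}

\item Bartl, D., S. Mendelson. 2022. On Monte-Carlo methods in convex stochastic optimization. {\it The Annals of Applied Probability}, {\bf 32}(4) 3146-3198.

\item Ben Arous, G., L. V. Bogachev, S. A. Molchanov. 2005. Limit theorems for sums of random exponentials. {\it Probability Theory and Related Fields}, {\bf 132} 579-612.

\item Ben-Tal, A., D. den Hertog, A. De Waegenaere, B. Melenberg, G. Rennen. 2013. Robust solutions of optimization problems affected by uncertain probabilities. {\it Management Science}, {\bf 59}(2) 341-357.

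\item Cherapanamjeri, Y., N. Tripuraneni, P. L. Bartlett, M. I. Jordan. 2022. Optimal mean estimation without a variance. {\it Proceedings of the 35th Conference on Learning Theory}.

\item Duchi, J. C., H. Namkoong. 2021. Learning models with uniform performance via distributionally robust optimization. {\it The Annals of Statistics}, {\bf 49}(3) 1378-1406.

\item Fonseca, X. 2026. Decision-aware evaluation of covariance estimators under heavy tails, with application to minimum-variance portfolios. arXiv:2606.27462.

\item Glasserman, P., X. Xu. 2014. Robust risk measurement and model risk. {\it Quantitative Finance}, {\bf 14}(1) 29-58.

\item Hu, Z. 2026. Mean-variance portfolio selection: Statistical properties and distributionally robust optimization. arXiv:2610.15025.

\item Hu, Z., L. J. Hong. 2022. Robust simulation with likelihood-ratio constrained input uncertainty. {\it INFORMS Journal on Computing}, {\bf 34}(4) 2350-2367.

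\item Ionides, E. L. 2008. Truncated importance sampling. {\it Journal of Computational and Graphical Statistics}, {\bf 17}(2) 295-311.

\item Koltchinskii, V., S. Mendelson. 2015. Bounding the smallest singular value of a random matrix without concentration. {\it International Mathematics Research Notices}, {\bf 2015}(23) 12991-13008.

\item Lecu\'e, G., M. Lerasle. 2020. Robust machine learning by median-of-means: Theory and practice. {\it The Annals of Statistics}, {\bf 48}(2) 906-931.

\item Li, Y. 2026. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855.

\item Lugosi, G., S. Mendelson. 2020. Risk minimization by median-of-means tournaments. {\it Journal of the European Mathematical Society}, {\bf 22}(3) 925-965.

\item Markowitz, H. 1952. Portfolio selection. {\it The Journal of Finance}, {\bf 7}(1) 77-91.

\item Shapiro, A. 2017. Distributionally robust stochastic programming. {\it SIAM Journal on Optimization}, {\bf 27}(4) 2258-2275.

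\item Sun, Q., W.-X. Zhou, J. Fan. 2020. Adaptive Huber regression. {\it Journal of the American Statistical Association}, {\bf 115}(529) 254-265.

\item Yang, H., M. Yuan. 2026. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.

\end{hangref}

\end{document}
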